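\documentclass[3p,times]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label={\rm(\roman*)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}

\begin{frontmatter}

\title{A short proof of fast convergence for the time scaled and averaged steepest descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a Hilbert space, we give a short and self-contained proof of the theorem of Attouch, Bo\c{t} and Nguyen on the inertial dynamic with implicit Hessian driven damping that arises from the steepest descent by time scaling and averaging. The original proof writes the trajectory as an integral against a probability measure plus a remainder, and analyzes this formula three times: for the velocities, for the trajectory, and for the values. We show that the formula is not needed. The rates for the velocities and for the values each come from one integration, and the weak convergence is then read off from the rate for the velocities. The required estimates for the steepest descent follow from one energy inequality and the monotonicity of the speed. Lipschitz continuity of the gradient is never used in this proof. As a complement, under the original assumptions, we extend the rate $o(1/s^2)$ for the values from $\alpha>3$ to $\alpha=3$, and we show that it fails for $1<\alpha<3$.
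\end{abstract}

\begin{keyword}
convex optimization \sep inertial dynamics \sep implicit Hessian driven damping \sep time scaling \sep steepest descent \sep convergence rates
\MSC[2020] 34G20 \sep 37N40 \sep 46N10 \sep 90C25
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $\cH$ be a real Hilbert space. This paper is about a second-order evolution equation designed for the fast solution of
\begin{equation}\label{eq:min}
\min\left\{ f(x) :\ x\in\cH\right\}.
\end{equation}
Our standing assumption is
\[
(\mathcal A_0)\qquad f:\cH\to\R \text{ is convex and continuously differentiable, and } S:=\argmin_{\cH} f\neq\emptyset .
\]
We write $F:=f-\min_{\cH} f$, so that $F\ge 0$ and $\nabla F=\nabla f$. We say that $f$ satisfies $(\mathcal A)$ if, in addition, $\nabla f$ is Lipschitz continuous on bounded sets. This stronger condition appears in our results only in Section~\ref{sec:critical}.

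The use of damped inertial dynamics for \eqref{eq:min} goes back to the heavy ball method of Polyak \cite{Polyak}. Su, Boyd and Cand\`es \cite{SBC} identified
\[
\ddot x(s)+\frac{\alpha}{s}\dot x(s)+\nabla f(x(s))=0
\]
as a continuous model of the accelerated method of Nesterov \cite{Nesterov}, with $F(x(s))=\cO(1/s^2)$ for $\alpha\ge3$. For $\alpha>3$ the trajectories converge weakly and the rate improves to $o(1/s^2)$, see \cite{ACPR,May}. To reduce oscillations, Attouch, Peypouquet and Redont \cite{APR} added a damping term driven by the Hessian. Alecsa, L\'aszl\'o and Pin\c{t}a \cite{ALP} introduced such a damping implicitly, by evaluating the gradient at an extrapolated point.

Attouch, Bo\c{t} and Nguyen \cite{ABN} discovered that one system of the latter type,
\begin{equation}\label{eq:main}
\ddot x(s)+\frac{\alpha}{s}\dot x(s)+\nabla f\Big(x(s)+\frac{s}{\alpha-1}\dot x(s)\Big)=0,\qquad s\ge s_0>0,
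\end{equation}
results from the steepest descent by a change of time followed by an averaging. Their main result \cite[Theorem~2]{ABN} gives, under $(\mathcal A)$, fast rates for the gradients, the velocities and the values, together with the weak convergence of the trajectories. Its proof represents $x(s)$ by means of a probability measure and relies on Jensen's inequality. The method has since been extended to closed-loop time scales \cite{ABN2}, to Tikhonov regularization \cite{ACR}, and to stochastic dynamics \cite{MFAO}. The closed-loop and stochastic versions still pass through Jensen's inequality, and we do not know of a shorter proof in the literature.

In Section~\ref{sec:approach} we prove all five assertions of that theorem, for arbitrary initial data and under the weaker assumption $(\mathcal A_0)$. The reduction to the steepest descent is taken from \cite{ABN}, and the individual tools are classical. Our contribution is to replace the whole analysis of the average by the two relations \eqref{eq:vel} and \eqref{eq:val} below, and to prove the remaining estimates without differentiating $\nabla f$. Section~\ref{sec:critical}, which is not needed for this proof, determines the exact range of $\alpha$ in which the fast rate for the values holds.

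\section{Time scaling approach without an averaging formula}\label{sec:approach}

The argument has two steps. An extrapolated point $y(s)$ moves along a steepest descent trajectory, which gives rates at $y(s)$. Two differential relations then carry these rates over to $x(s)$. Apart from calculus, we use only the gradient inequality
\begin{equation}\label{eq:convex}
F(u)+\ip{\nabla f(u)}{v-u}\le F(v)\qquad\forall u,v\in\cH,
\end{equation}
the monotonicity of $\nabla f$ that it implies, and the fact that bounded sequences in $\cH$ have weakly convergent subsequences.

\subsection{Estimates for the continuous steepest descent}

Given $t_0>0$, consider
\[
{\rm (SD)}\qquad \dot z(t)+\nabla f(z(t))=0,\qquad t\ge t_0 .
\]
The following properties are known; see Br\'ezis \cite{Brezis}, Bruck \cite{Bruck}, G\"uler \cite{Guler}, and the recent account of Siegel and Wojtowytsch \cite{SW}. Since they are part of the work, we prove them in full in the Appendix.

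\begin{theorem}\label{thm:SD}
Let $f$ satisfy $(\mathcal A_0)$, and let $z\in\mathcal C^1([t_0,+\infty[;\cH)$ solve {\rm (SD)}. Then:
\begin{enumerate}
\item\label{SD:int} (integrability) \quad $\int_{t_0}^{+\infty}F(z(t))\,dt<+\infty$ and $\int_{t_0}^{+\infty}t\norm{\nabla f(z(t))}^2dt<+\infty$;
\item\label{SD:rate} (pointwise rates) \quad $F(z(t))=o(1/t)$ and $\norm{\nabla f(z(t))}=o(1/t)$ as $t\to+\infty$;
\item\label{SD:weak} (weak convergence) \quad $z(t)$ converges weakly to a point of $S$ as $t\to+\infty$.
\end{enumerate}
\end{theorem}

\subsection{Time scaling and two differential relations}\label{sec:relations}

Let $\alpha>1$, and let $x\in\mathcal C^2([s_0,+\infty[;\cH)$ solve \eqref{eq:main}. As in \cite{ABN}, set
\begin{equation}\label{eq:y}
y(s):=x(s)+\frac{s}{\alpha-1}\dot x(s).
\end{equation}
Differentiating and using \eqref{eq:main}, we find
\begin{equation}\label{eq:ydot}
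\dot y(s)=\frac{s}{\alpha-1}\Big(\ddot x(s)+\frac{\alpha}{s}\dot x(s)\Big)=-\frac{s}{\alpha-1}\nabla f(y(s)).
\end{equation}
Hence the function $z$ defined by
\begin{equation}\label{eq:z}
z(t):=y(s),\qquad t=\frac{s^2}{2(\alpha-1)},
\end{equation}
solves (SD), with $t_0=s_0^2/(2(\alpha-1))$.

To return from $y$ to $x$, we do not solve \eqref{eq:y} for $x$. We differentiate the two quantities that we want to estimate, each with a suitable weight. Equation \eqref{eq:main}, multiplied by $s^\alpha$, reads
\begin{equation}\label{eq:vel}
\frac{d}{ds}\big(s^{\alpha}\dot x(s)\big)=-s^{\alpha}\nabla f(y(s)).
\end{equation}
Next, $s\dot x(s)=(\alpha-1)(y(s)-x(s))$ by \eqref{eq:y}, so the chain rule and \eqref{eq:convex} give
\begin{equation}\label{eq:val}
\frac{d}{ds}\big(s^{\alpha-1}F(x(s))\big)
=(\alpha-1)s^{\alpha-2}\Big(F(x(s))+\ip{\nabla f(x(s))}{y(s)-x(s)}\Big)
\le(\alpha-1)s^{\alpha-2}F(y(s)).
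\end{equation}
Differentiating a weighted value and then applying the gradient inequality is a familiar device in the analysis of accelerated dynamics \cite{SBC,KBB,DO}; see \cite{Cutkosky} for a discrete counterpart with averaged iterates. Here it takes the place of Jensen's inequality.

\subsection{Proof of the convergence rates}

The next statement is \cite[Theorem~2]{ABN}, with $(\mathcal A)$ weakened to $(\mathcal A_0)$.

\begin{theorem}\label{thm:main}
Let $f$ satisfy $(\mathcal A_0)$, let $\alpha>1$, and let $x\in\mathcal C^2([s_0,+\infty[;\cH)$ solve \eqref{eq:main}. Then, as $s\to+\infty$:
\begin{enumerate}
\item\label{m:int} (integrability of the gradients) \quad $\int_{s_0}^{+\infty}s^3\norm{\nabla f\big(x(s)+\frac{s}{\alpha-1}\dot x(s)\big)}^2ds<+\infty$;
\item\label{m:grad} (rate for the gradients) \quad $\norm{\nabla f\big(x(s)+\frac{s}{\alpha-1}\dot x(s)\big)}=o(1/s^2)$;
\item\label{m:vel} (rate for the velocities) \quad $\norm{\dot x(s)}=o(1/s)$;
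\item\label{m:weak} (weak convergence) \quad $x(s)$ converges weakly to a point of $S$;
\item\label{m:val} (rate for the values) \quad if $\alpha>3$, then $f(x(s))-\min_{\cH}f=o(1/s^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{m:int} and \ref{m:grad}. Apply Theorem~\ref{thm:SD} to the function $z$ in \eqref{eq:z}. Since $t\,dt=s^3\,ds/(2(\alpha-1)^2)$, this gives both assertions. It also shows that $F(y(s))=o(1/s^2)$, and that $y(s)$ converges weakly to some $x_*\in S$.

\smallskip
\ref{m:vel}. By \ref{m:grad}, the right-hand side of \eqref{eq:vel} has norm $o(s^{\alpha-2})$. Since $\alpha-1>0$, integration (Lemma~\ref{lem:o} in the Appendix) gives
\[
s^\alpha\norm{\dot x(s)}\le s_0^\alpha\norm{\dot x(s_0)}+\int_{s_0}^s u^\alpha\norm{\nabla f(y(u))}du=o(s^{\alpha-1}).
\]

\ref{m:weak}. By \ref{m:vel}, $\norm{x(s)-y(s)}=\frac{s}{\alpha-1}\norm{\dot x(s)}\to0$. So $x(s)$ also converges weakly to $x_*$.

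\smallskip
\ref{m:val}. The right-hand side of \eqref{eq:val} is $o(s^{\alpha-4})$. Since $\alpha-3>0$, integration gives in the same way
\[
0\le s^{\alpha-1}F(x(s))\le s_0^{\alpha-1}F(x(s_0))+(\alpha-1)\int_{s_0}^s u^{\alpha-2}F(y(u))\,du=o(s^{\alpha-3}).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:compare}
The proof in \cite{ABN} starts from the formula $x(s)=\int_{s_0}^s y\,d\mu_s+\xi(s)$. Here $\mu_s$ is a probability measure with an atom at $s_0$, and the remainder $\xi$ is caused by the initial velocity. Three arguments are built on this formula, and none of them is needed above.
\begin{itemize}
\item For the velocities, the formula is differentiated and then compared with an integration by parts. Above, \eqref{eq:main} is integrated as it stands.
\item For the trajectory, an ergodic argument transfers the weak limit of $y$ to its averages. Above, \ref{m:vel} already says that $x-y$ tends strongly to zero.
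\item For the values, $\xi$ is first removed, using the boundedness of the trajectory and a Lipschitz constant of $f$, and then Jensen's inequality is applied. Inequality \eqref{eq:val} holds whatever the initial velocity, so there is no remainder to remove.
\end{itemize}
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:SD} is also lighter than that of its counterpart \cite[Theorem~1]{ABN}. This is partly because the latter allows a perturbation term, which serves other purposes in that paper. But even without perturbation, the argument given there differentiates $t\mapsto\nabla f(z(t))$ almost everywhere, uses the cocoercivity of $\nabla f$ on a ball, and obtains each of the two pointwise rates from an auxiliary lemma on the existence of limits. In the Appendix both rates come from the single estimate \eqref{eq:half}, and no Lipschitz constant occurs.
\end{remark}

\section{Application to the critical value of the damping parameter}\label{sec:critical}

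Assertion \ref{m:val} of Theorem~\ref{thm:main} leaves out the range $1<\alpha\le3$. We now show that, under $(\mathcal A)$, the rate $o(1/s^2)$ holds for all functions and all trajectories exactly when $\alpha\ge3$. We have not found these two results in the literature.

\subsection{The critical case $\alpha=3$}

Inequality \eqref{eq:val} uses only the relation \eqref{eq:y} between $x$ and $y$. We may therefore apply it to another curve that has the same $y$ and starts from a minimizer.

\begin{theorem}\label{thm:critical}
Let $f$ satisfy $(\mathcal A)$, and let $x\in\mathcal C^2([s_0,+\infty[;\cH)$ solve \eqref{eq:main} with $\alpha=3$. Then $f(x(s))-\min_{\cH}f=o(1/s^2)$ as $s\to+\infty$.
\end{theorem}

\begin{proof}
Fix $v\in S$ and $a\ge s_0$. Set $w:=a^2(x(a)-v)$ and $\tilde x(s):=x(s)-w/s^2$. Then $\tilde x(a)=v$ and $\tilde x(s)+\frac s2\dot{\tilde x}(s)=y(s)$. So \eqref{eq:val} holds for $\tilde x$, and integration from $a$ to $s\geq a$ gives
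\[
s^2F(\tilde x(s))\le 2\int_a^s uF(y(u))\,du .
\]
By \eqref{eq:convex}, $F(x(s))\le F(\tilde x(s))+\ip{\nabla f(x(s))}{w}/s^2$. Therefore
\begin{equation}\label{eq:crit}
s^2F(x(s))\le 2\int_a^{+\infty}uF(y(u))\,du+\norm{w}\,\norm{\nabla f(x(s))}\qquad\forall s\ge a .
\end{equation}
The integral is finite, by Theorem~\ref{thm:SD}\ref{SD:int} and \eqref{eq:z}. By Theorem~\ref{thm:main}, $\nabla f(y(s))\to0$ and $\norm{x(s)-y(s)}\to0$. Both curves are bounded, since $z$ is, so $(\mathcal A)$ gives $\nabla f(x(s))\to0$. Take the upper limit as $s\to+\infty$ in \eqref{eq:crit}, and then let $a\to+\infty$.
\end{proof}

\subsection{The subcritical case $1<\alpha<3$}

Our example is a sum of Huber functions, which are standard worst cases for gradient methods, see \cite{DT}.

\begin{proposition}\label{prop:sub}
There is a convex function $f$ on $\cH=\ell^2$, with $1$-Lipschitz gradient and $S=\{0\}$, such that for every $\alpha\in\,]1,3[$ some solution of \eqref{eq:main} satisfies $\limsup_{s\to+\infty}s^2F(x(s))=+\infty$.
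\end{proposition}

\begin{proof}
For $k\ge1$ let $\varepsilon_k:=2^{-k}/k$, and define
\[
\phi_k(r):=\begin{cases} r^2/2 & \text{if } |r|\le\varepsilon_k,\\ \varepsilon_k|r|-\varepsilon_k^2/2 & \text{otherwise,}\end{cases}
\qquad f(x):=\sum_{k\ge1}\phi_k(x_k).
\]
Each $\phi_k'$ is nondecreasing, $1$-Lipschitz, zero at the origin, and bounded by $\varepsilon_k$ in absolute value. Hence $f$ is finite and convex, $\nabla f(x)=(\phi_k'(x_k))_{k\ge1}$ is $1$-Lipschitz, $S=\{0\}$, and $F=f$. By the Cauchy--Lipschitz theorem, \eqref{eq:main} has a global solution with $x(s_0)=(2/k)_{k\ge1}$ and $\dot x(s_0)=0$.

Put $p:=\alpha-1\in\,]0,2[$ and $a_k:=(2p\,2^k)^{1/2}$, and let $k$ be so large that $a_k\ge s_0$. By \eqref{eq:ydot}, the coordinate $y_k$ solves $\dot y_k=-\frac sp\phi_k'(y_k)$ with $y_k(s_0)=2/k$. It stays positive, by uniqueness for this scalar equation. Moreover,
\[
y_k(s)\ge\frac2k-\frac{\varepsilon_ks^2}{2p}\ge\frac1k\qquad\forall s\in[s_0,a_k].
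\]
By \eqref{eq:y}, $\frac{d}{ds}(s^px_k(s))=ps^{p-1}y_k(s)$. Integrating, we get $s^px_k(s)\ge a_k^p/k$ for all $s\ge a_k$. At the time $b_k:=2^{k/p}a_k$ this reads $x_k(b_k)\ge\varepsilon_k$. Thus
\[
b_k^2F(x(b_k))\ge\frac{b_k^2\varepsilon_k^2}{2}=\frac{p}{k^2}\,2^{k(2/p-1)},
\]
which tends to $+\infty$ with $k$ because $p<2$.
\end{proof}

\section{Conclusion and perspectives}

Averaging explains where the dynamic \eqref{eq:main} comes from, but its asymptotic analysis does not require computing the average. Once the extrapolated point is recognized as a rescaled steepest descent trajectory, two integrations finish the proof. Inequality \eqref{eq:val} does not depend on the equation that governs $y$. It can therefore be used with other starting dynamics, such as the regularized Newton system considered in \cite{ABN}. We do not know whether Theorem~\ref{thm:critical} remains true under $(\mathcal A_0)$ alone.

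\section{Appendix}

\subsection{An auxiliary result}

We used the usual rule for integrating a little-$o$ estimate, which also appears as \cite[Lemma~4]{ABN}.

\begin{lemma}\label{lem:o}
Let $q>0$, and let $\psi:[s_0,+\infty[\to\R_+$ be continuous with $\psi(s)=o(s^{q-1})$. Then $C+\int_{s_0}^s\psi(u)\,du=o(s^q)$ for every constant $C$.
\end{lemma}

\begin{proof}
Given $\varepsilon>0$, we have $\psi(u)\le\varepsilon u^{q-1}$ for large $u$. So the integral is at most a constant plus $\varepsilon s^q/q$, and constants are $o(s^q)$.
\end{proof}

\subsection{Deferred proof}

The monotonicity of the speed and the energy inequality \eqref{eq:energy} go back to Br\'ezis \cite[Chapter~III]{Brezis}. Working on $[t/2,t]$ to obtain little-$o$ rates is a standard device, see \cite[Lemma~1.1]{SW}. The last step is the argument of Opial \cite{Opial}.

\begin{proof}[Proof of Theorem~\ref{thm:SD}]
\ref{SD:int}. Fix $v\in S$ and set $h(t):=\frac12\norm{z(t)-v}^2$. By (SD) and \eqref{eq:convex},
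\[
\dot h(t)=\ip{\nabla f(z(t))}{v-z(t)}\le-F(z(t)).
\]
So $h$ is nonincreasing and has a finite limit, and $F(z(\cdot))$ is integrable. Since $\frac{d}{dt}F(z(t))=-\norm{\nabla f(z(t))}^2$, an integration by parts gives, for $t_0\le a\le t$,
\begin{equation}\label{eq:energy}
(t-a)F(z(t))+\int_a^t(u-a)\norm{\nabla f(z(u))}^2du=\int_a^tF(z(u))\,du\le h(a)-h(t).
\end{equation}
The choice $a=t_0$ gives the second integral estimate, because $u\le2(u-t_0)$ for $u\ge2t_0$.

\smallskip
\ref{SD:rate}. For $\delta>0$, the monotonicity of $\nabla f$ yields
\[
\frac{d}{dt}\,\frac12\norm{z(t+\delta)-z(t)}^2=-\ip{\nabla f(z(t+\delta))-\nabla f(z(t))}{z(t+\delta)-z(t)}\le0 .
\]
Thus $t\mapsto\norm{z(t+\delta)-z(t)}/\delta$ is nonincreasing. So is its limit as $\delta\downarrow0$, which is $\norm{\dot z(t)}=\norm{\nabla f(z(t))}$. For $t\ge2t_0$, the choice $a=t/2$ in \eqref{eq:energy} therefore gives
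\begin{equation}\label{eq:half}
\frac t2F(z(t))+\frac{t^2}{8}\norm{\nabla f(z(t))}^2\le h(t/2)-h(t).
\end{equation}
The right-hand side tends to zero because $h$ has a finite limit. This proves both rates.

\smallskip
\ref{SD:weak}. We have seen that $\norm{z(t)-v}$ is nonincreasing for every $v\in S$. In particular $z$ is bounded, and it suffices to show that it has only one weak sequential cluster point, which lies in $S$. If $z(t_n)\rightharpoonup v$ with $t_n\to+\infty$, then \eqref{eq:convex} and \ref{SD:rate} give
\[
F(v)\le F(z(t_n))-\ip{\nabla f(v)}{z(t_n)-v}\to0,
\]
so $v\in S$. If $v$ and $v'$ are two such points, then
\[
2\ip{z(t)}{v-v'}=\norm{z(t)-v'}^2-\norm{z(t)-v}^2+\norm{v}^2-\norm{v'}^2
\]
has a limit as $t\to+\infty$. Computing it along the two sequences gives $\ip{v}{v-v'}=\ip{v'}{v-v'}$, that is, $v=v'$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALP}
C.D. Alecsa, S.C. L\'aszl\'o, T. Pin\c{t}a,
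An extension of the second order dynamical system that models Nesterov's convex gradient method,
Appl. Math. Optim. 84 (2021) 1687--1716.

\bibitem{ABN}
H. Attouch, R.I. Bo\c{t}, D.-K. Nguyen,
Fast convex optimization via time scale and averaging of the steepest descent,
Math. Oper. Res., doi:10.1287/moor.2023.0186; arXiv:2208.08260. Numbering and comparisons refer to the arXiv version.

\bibitem{ABN2}
H. Attouch, R.I. Bo\c{t}, D.-K. Nguyen,
Fast convex optimization via closed-loop time scaling of gradient dynamics,
ESAIM Control Optim. Calc. Var. 31 (2025) 89; arXiv:2301.00701.

\bibitem{ACPR}
H. Attouch, Z. Chbani, J. Peypouquet, P. Redont,
Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity,
Math. Program. 168 (2018) 123--175.

\bibitem{ACR}
H. Attouch, Z. Chbani, H. Riahi,
Accelerated gradient methods with strong convergence to the minimum norm minimizer: a dynamic approach combining time scaling, averaging, and Tikhonov regularization,
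arXiv:2211.10140 (2022).

\bibitem{APR}
H. Attouch, J. Peypouquet, P. Redont,
Fast convex optimization via inertial dynamics with Hessian driven damping,
J. Differential Equations 261 (2016) 5734--5783.

\bibitem{Brezis}
H. Br\'ezis,
Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert,
North-Holland, Amsterdam, 1973.

\bibitem{Bruck}
R.E. Bruck,
Asymptotic convergence of nonlinear contraction semigroups in Hilbert space,
J. Funct. Anal. 18 (1975) 15--26.

\bibitem{Cutkosky}
A. Cutkosky,
Anytime online-to-batch, optimism and acceleration,
Proceedings of the 36th International Conference on Machine Learning, 2019.

\bibitem{DO}
J. Diakonikolas, L. Orecchia,
The approximate duality gap technique: a unified theory of first-order methods,
SIAM J. Optim. 29 (2019) 660--689.

\bibitem{DT}
Y. Drori, M. Teboulle,
Performance of first-order methods for smooth convex minimization: a novel approach,
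Math. Program. 145 (2014) 451--482.

\bibitem{Guler}
O. G\"uler,
Convergence rate estimates for the gradient differential inclusion,
Optim. Methods Softw. 20 (2005) 729--735.

\bibitem{KBB}
W. Krichene, A. Bayen, P.L. Bartlett,
Accelerated mirror descent in continuous and discrete time,
Advances in Neural Information Processing Systems 28, 2015.

\bibitem{MFAO}
R. Maulen-Soto, J. Fadili, H. Attouch, P. Ochs,
Stochastic inertial dynamics via time scaling and averaging,
arXiv:2403.16775 (2024).

\bibitem{May}
R. May,
Asymptotic for a second-order evolution equation with convex potential and vanishing damping term,
Turkish J. Math. 41 (2017) 681--685.

\bibitem{Nesterov}
Y. Nesterov,
A method of solving a convex programming problem with convergence rate $O(1/k^2)$,
Soviet Math. Dokl. 27 (1983) 372--376.

\bibitem{Opial}
Z. Opial,
Weak convergence of the sequence of successive approximations for nonexpansive mappings,
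Bull. Amer. Math. Soc. 73 (1967) 591--597.

\bibitem{Polyak}
B.T. Polyak,
Some methods of speeding up the convergence of iteration methods,
USSR Comput. Math. Math. Phys. 4 (1964) 1--17.

\bibitem{SW}
J.W. Siegel, S. Wojtowytsch,
A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces,
arXiv:2310.17610 (2023).

\bibitem{SBC}
W. Su, S. Boyd, E.J. Cand\`es,
A differential equation for modeling Nesterov's accelerated gradient method: theory and insights,
J. Mach. Learn. Res. 17 (153) (2016) 1--43.

\end{thebibliography}

\end{document}
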